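# Distributionally Robust Q-Learning without Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust Q-learning algorithm of Liu et al. (2022) rests on a multilevel estimator that is unbiased when the simulator returns independent samples. Logged trajectories and replayed time series are not independent. On dependent data, the estimator can be centered near the non-robust Bellman operator, or have mean $-\infty$.

We determine what can be estimated without bias from one dependent stream. A continuous functional of the marginal law has an estimator that is unbiased for every stationary ergodic stream if and only if it is a difference of two bounded convex functions. One estimator, the multilevel estimator with contiguous halves, works whenever any estimator does. On finite alphabets it has exactly the smallest worst-case mean absolute error among unbiased estimators, and no higher moment can be guaranteed unless the functional is affine. The robust Bellman operator passes the test. The resulting Q-learning algorithm converges on every ergodic stream that visits all state-action pairs, with constant expected cost per update and no mixing assumption.

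## 1. Introduction

Distributionally robust reinforcement learning (RL) protects a policy against a gap between training and deployment by optimizing against the worst model in a ball around the nominal one. The robust Bellman operator is nonlinear in the nominal model, so a single sampled transition gives a biased target. Liu et al. (2022) removed this bias with randomized multilevel Monte Carlo. Their estimator draws a batch of random size, and compares the robust value of the batch with the robust values of its odd and even samples.

This construction needs independent samples, which are unavailable in two common situations.

1. **Simulators with memory.** A simulator may replay a demand history or run a Markov chain sampler. Each output has the right law, but successive outputs are correlated over an unknown time scale.
2. **Logged data.** The learner may hold one trajectory, produced by a behavior policy that depends on unrecorded variables.

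For the ordinary Bellman target, dependence creates no bias, because one sample suffices. For a nonlinear target the outlook seems poor. No finite stretch of data shows that the stream has mixed, and no amount of thinning is sure to make samples independent. This raises the following question:

*Can the robust Bellman operator be estimated without bias from a stream whose dependence is completely unknown, and which other functionals can?*

### 1.1. Related Work

Randomized multilevel estimators for functionals of a law are due to Blanchet & Glynn (2015), building on Rhee & Glynn (2015). With independent samples, a Hölder continuous derivative and growth and moment conditions give finite variance and finite expected cost (Blanchet et al., 2019). Wang & Wang (2022) treat Markov chain samplers by first producing independent unbiased draws from coupled chains, which requires control of the transition kernel. Dorfman & Levy (2022) use truncated multilevel estimates of a mean to adapt to an unknown mixing time. Asmussen et al. (1992) study what can be detected about stationarity from the output of a simulation.

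In robust RL, Wang et al. (2023) make the expected cost of the estimator of Liu et al. finite for small radii, and Wang et al. (2024) truncate it. Both use independent samples. Ordinary Q-learning on ergodic non-Markovian data is analyzed by Kara & Yüksel (2024).

### 1.2. Our Contributions

We prove that differences of bounded convex functions are exactly the functionals that can be estimated without bias under unknown dependence (Theorem 3.5). Necessity holds for every sequential estimator, even if it is only required to work on regenerative streams. We then show that the multilevel estimator with contiguous halves is exactly minimax for absolute error, at every marginal law simultaneously (Theorem 3.6).

Finite variance does not survive. When correlations decay like $k^{-\kappa}$ with $\kappa<1$, the range $\varepsilon<1/2$ of Liu et al. for the level parameter becomes exactly $\varepsilon<1-2^{-\kappa}$. No other estimator with the same batch-size tail does better (Theorem 3.7). Robust Q-learning nevertheless converges on a single ergodic stream (Theorem 3.9).

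### 1.3. Comparison with Existing Work

The closest algorithms learn from a Markov trajectory. Liang et al. (2024) use three time scales and auxiliary tables, and regard the multilevel method as unavailable on a single trajectory. Jiao & Li (2026) obtain finite-sample rates for total variation balls on uniformly ergodic chains. Our convergence theorem gives no rate. It requires neither the Markov property nor mixing, and it keeps only the Q-table between updates.

Several ingredients are known. Contiguous halves appear in Liang et al.'s description of the estimator; for independent samples they are equivalent to the odd-even split. The effect of convexity on plug-in estimates and multilevel corrections is familiar (Mak et al., 1999; Giles & Goda, 2019). Building ergodic processes from long blocks is classical (Parthasarathy, 1961), and differences of convex functions have a related martingale characterization (Kalton et al., 2008). To our knowledge, the four theorems above are new.

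## 2. Robust Policy Learning from a Dependent Stream

### 2.1. The Robust Bellman Operator

We use the model of Liu et al. The state and action spaces $\mathcal S,\mathcal A$ are finite, rewards lie in $[0,R_{\max}]$, the discount factor is $\gamma\in(0,1)$, and the radius is $\delta>0$. Put $H=R_{\max}/(1-\gamma)$ and $\mathcal B=[0,H]^{\mathcal S\times\mathcal A}$. All norms are sup norms. For a law $\nu$ and a bounded function $y$, let

$$
\rho(\nu,y):=\inf_{D_{\rm KL}(\nu'\|\nu)\le\delta}\mathbb E_{\nu'}y=\sup_{\alpha>0}\left\{-\alpha\log\mathbb E_\nu e^{-y/\alpha}-\alpha\delta\right\}.\tag{1}
$$

The equality is Theorem 1 of Hu & Hong (2013). Given nominal reward laws $\nu_{s,a}$ and transition laws $p_{s,a}$, the robust Bellman operator is

$$
\mathcal T(Q)(s,a)=\rho(\nu_{s,a},\mathrm{id})+\gamma\,\rho\big(p_{s,a},\max_{a'}Q(\cdot,a')\big).
$$

It is a $\gamma$-contraction of $\mathcal B$, and its fixed point $Q^*$ is the optimal robust Q-function (Iyengar, 2005; Liu et al., 2022, Lemma 3.6).

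### 2.2. Sources and Estimators

Let $\mathcal X$ be a compact metric space, possibly finite, and let $\mathcal P(\mathcal X)$ be its set of probability laws. We call points of $\mathcal X$ letters, and write $e_x$ for the point mass at $x$.

**Definition 2.1.** A *source* is the law $\mu$ of a stationary sequence $X_1,X_2,\dots$ in $\mathcal X$. Its *marginal* $\bar\mu$ is the law of $X_1$. A source is *regenerative* if it is the stationary version of a concatenation of i.i.d. finite words, whose length has finite mean and equals one with positive probability.

Regenerative sources are ergodic and include the i.i.d. sources. On a finite alphabet, each is a function of an aperiodic, positive recurrent Markov chain on a countable space.

**Definition 2.2.** An *estimator* is a measurable randomized rule that reads $X_1,X_2,\dots$ in order, stops after $\tau$ letters, and returns a real number $Z$. It is *unbiased for* $f:\mathcal P(\mathcal X)\to\mathbb R$ on a class of sources if, for every $\mu$ in the class,
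$$
\tau<\infty\ \text{ a.s.},\qquad \mathbb E_\mu|Z|<\infty,\qquad \mathbb E_\mu Z=f(\bar\mu).
$$

The estimator sees only the letters. In particular, it is not told where words end.

### 2.3. Convexity

In RL, a letter is a *record* that lists, for each pair $(s,a)$, either an outcome $(r,s')$ or a blank. A synchronous simulator leaves no blanks, while a step of a trajectory fills in one pair.

For a law $P$ of records, let $d_P(s,a)$ be the probability that $(s,a)$ is filled in. Let $\mathcal T_P$ be the robust operator built from the conditional laws of $r$ and $s'$ on that event. Define

$$
h(P,Q)(s,a)=\big(1-d_P(s,a)\big)Q(s,a)+d_P(s,a)\,\mathcal T_P(Q)(s,a),
$$

where the last term is zero if $d_P(s,a)=0$. Without blanks, $h(P,\cdot)=\mathcal T_P$.

**Lemma 2.3.** *The map $h(P,\cdot)$ sends $\mathcal B$ to itself with Lipschitz constant at most $1-(1-\gamma)\min d_P$. Each coordinate of $h$ is convex in $P$. Moreover, $h$ is jointly continuous when laws carry the weak topology.*

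*Proof.* The first claim follows from the contraction property.

KL divergence is jointly convex, so a mixture of feasible laws in (1) is feasible for the mixture of the centers. Hence $\rho(\cdot,y)$ is convex. If $P=\lambda P_0+(1-\lambda)P_1$, the conditional laws at $(s,a)$ mix with weights $\lambda d_{P_0}/d_P$ and $(1-\lambda)d_{P_1}/d_P$. Multiplying the convexity inequality by $d_P$ proves the second claim.

Let $y$ be continuous with values in $[0,H]$. Then $-\alpha\log\mathbb E_\nu e^{-y/\alpha}$ lies in $[0,H]$ and is nondecreasing in $\alpha$. The supremum in (1) can therefore be restricted to $\alpha\le H/\delta$, and rounding $\alpha$ up to a multiple of $\eta$ loses at most $\eta\delta$. So $\rho(\cdot,y)$ is a uniform limit of maxima of finitely many continuous functions. The conditional laws are continuous in $P$ where $d_P(s,a)>0$, and $0\le d_P\mathcal T_P\le Hd_P$ everywhere. This gives continuity in $P$, and the Lipschitz bound makes it joint. □

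## 3. Q-Learning with Dependent Samples

### 3.1. Review of the Multilevel Estimator

Fix $\varepsilon\in(0,1)$, and let $N$ be independent of the data with $\mathbb P(N=n)=p_n=\varepsilon(1-\varepsilon)^n$ for $n\ge0$. To estimate $f(p)=\rho(p,V)$, Liu et al. draw $2^{N+1}$ next states and return

$$
\widehat T=V(X_1)+\frac{f(\widehat p_{\rm all})-\frac12f(\widehat p_{\rm odd})-\frac12f(\widehat p_{\rm even})}{p_N},
$$

where the hats denote empirical laws. Under dependence, the odd samples need not be distributed like a consecutive batch, so the expectations no longer telescope. This can remove almost all of the robustness.

**Proposition 3.1.** *Let $V:\mathcal S\to[0,1]$ and $\ell\ge1$. Take independent draws from $p$, repeat each $2^\ell$ times, and start at a uniformly random phase. On this ergodic source, for every $\varepsilon$ and $\delta$,*
$$
|\mathbb E\widehat T-\mathbb E_pV|\le4(\ell^2+\ell+|\mathcal S|)\,2^{-\ell}.
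$$

The proof is in Appendix E.

### 3.2. Robust Q-Learning on One Stream

**Definition 3.2.** Let $\widehat P_{i,n}$ be the empirical law of $X_{i+1},\dots,X_{i+2^n}$. For a functional $f$, put $\Delta_0^f(i)=0$ and
$$
\Delta_n^f(i)=f(\widehat P_{i,n})-\tfrac12f(\widehat P_{i,n-1})-\tfrac12f(\widehat P_{i+2^{n-1},n-1}),\qquad n\ge1.
$$
The *contiguous estimator* reads $\tau=2^N$ letters and returns
$$
Z^f=f(e_{X_1})+\Delta_N^f(0)/p_N.
$$

We write $\Delta_n(i,Q)$ for the vector of corrections when $f=h(\cdot,Q)$.

---

**Algorithm 1** Robust Q-learning on one stream

**Input:** $\delta>0$, $\varepsilon\in(0,1)$, and step sizes $\alpha_t=b/(t+b-1)$ with $b\ge1$.

**Initialization:** $Q_1=0$ and stream position $S_1=0$.

**For** $t=1,2,\dots$:

1. Draw a fresh level $N_t$, read the next $2^{N_t}$ records, and set $S_{t+1}=S_t+2^{N_t}$.
2. Let $\bar Q_t$ be $Q_t$ clipped to $[0,H]$.
3. With $Z_t(Q)=h(\widehat P_{S_t,0},Q)+\Delta_{N_t}(S_t,Q)/p_{N_t}$, set
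$$Q_{t+1}=(1-\alpha_t)Q_t+\alpha_tZ_t(\bar Q_t).$$

---

*Remark 3.3.* The stream is never restarted. For $\varepsilon>1/2$, an update reads $\varepsilon/(2\varepsilon-1)$ records on average. The choice $b=1/(1-\gamma)$ gives the step sizes in the experiments of Liu et al.

### 3.3. Theoretical Guarantee

The following lemma extracts concavity from an arbitrary estimator.

**Lemma 3.4.** *Suppose an estimator returns $G\ge0$, and that $\tau<\infty$ a.s. and $\mathbb E_\mu G<\infty$ for every regenerative $\mu$. Then*
$$
g(P)=\sup\{\mathbb E_\mu G:\ \mu\text{ regenerative},\ \bar\mu=P\}
$$
*is bounded and concave on $\mathcal P(\mathcal X)$.*

*Proof.* Take countably many sources $\mu_j$, weights $w_j$ summing to one, and numbers $L_j>1$. Form a word as follows. Choose its type $j$ with probability proportional to $w_j/L_j$, choose a geometric length on $\{1,2,\dots\}$ with mean $L_j$, and fill it with an initial segment of a fresh $\mu_j$-sequence. We call the resulting regenerative source $\mu$ a *splice*.

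In the stationary version, the word covering position 1 is biased by its length, so it has type $j$ with probability $w_j$. Given the type, its remaining length is again geometric with mean $L_j$. Its remaining letters form an initial segment of a $\mu_j$-sequence, because $\mu_j$ is stationary. Thus $\bar\mu=\sum_jw_j\bar\mu_j$. Keeping only the runs that stop within this word gives

$$
\mathbb E_\mu G\ge\sum_jw_j\,\mathbb E_{\mu_j}\big[(1-1/L_j)^\tau G\big].\tag{2}
$$

For regenerative $\mu_j$, the $j$th expectation increases to $\mathbb E_{\mu_j}G$ as $L_j\to\infty$.

Suppose $g$ is unbounded, and choose regenerative $\mu_j$ with $\mathbb E_{\mu_j}G>2^j$ for $j\ge1$. Taking $w_j=2^{-j}$ and large $L_j$ makes (2) infinite, a contradiction. For concavity, splice two regenerative sources with weights $\lambda$ and $1-\lambda$, let both mean lengths grow, and take suprema. □

We can now answer the question of the introduction.

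**Theorem 3.5.** *Let $\mathcal X$ be finite and $f:\mathcal P(\mathcal X)\to\mathbb R$ arbitrary, or let $\mathcal X$ be compact metric and $f$ weakly continuous. The following are equivalent.*

*(a) Some estimator is unbiased for $f$ on all regenerative sources.*

*(b) $f$ is a difference of two bounded convex functions.*

*(c) For every $\varepsilon\in(0,1)$, $Z^f$ is unbiased for $f$ on all ergodic sources.*

By Lemma 2.3, this applies to every coordinate of $h(\cdot,Q)$, including when rewards are continuous. For necessity, we apply Lemma 3.4 to the positive and negative parts of an unbiased estimator. The two concave functions obtained in this way also dominate the contiguous estimator, which gives the next result.

**Theorem 3.6.** *Let $\mathcal X$ be finite, and let $Z$ be unbiased for $f$ on all regenerative sources. For every $P\in\mathcal P(\mathcal X)$, $c\in\mathbb R$ and $\varepsilon\in(0,1)$,*
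$$
\sup_{\mu\text{ ergodic},\ \bar\mu=P}\mathbb E_\mu|Z^f-c|\ \le\sup_{\mu\text{ regenerative},\ \bar\mu=P}\mathbb E_\mu|Z-c|.
$$
*If $f$ is convex and $c=f(P)$, the left side equals $2\sum_xP(x)\,(f(e_x)-f(P))^+$.*

Both proofs are in Appendix B. For the robust transition term, the minimax mean absolute error is thus $2\,\mathbb E_p(V-\rho(p,V))^+$. This is at most twice the range of $V$, whatever the radius and the smallest transition probability.

Absolute error is the natural loss here, because higher moments cannot be controlled. For finite $\mathcal X$ and $0<\kappa<1$, let $\mathcal M_\kappa$ be the class of ergodic sources with
$$
\max_x\big|\mathrm{Cov}(\mathbb 1\{X_1=x\},\mathbb 1\{X_{1+k}=x\})\big|=O(k^{-\kappa}).
$$

**Theorem 3.7.** *Let $\mathcal X$ be finite and $f$ not affine.*

*(i) If $Z$ is unbiased for $f$ on all regenerative sources, then under one of them $\mathbb E|Z|^{1+\zeta}=\infty$ for every $\zeta>0$.*

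*(ii) If $Z$ is unbiased for $f$ on $\mathcal M_\kappa$, and $\mathbb P(\tau>n)=O(n^{-\kappa})$ under each i.i.d. source, then $Z$ has infinite variance under some source in $\mathcal M_\kappa$.*

*(iii) If $f$ satisfies Theorem 3.5(b), then $Z^f$ has finite variance throughout $\mathcal M_\kappa$ if and only if $\varepsilon<1-2^{-\kappa}$.*

The proof is in Appendix C. The theorem applies to $\rho(\cdot,V)$ for every nonconstant $V$, since this functional equals the mean at point masses and is strictly smaller at laws of full support.

*Remark 3.8.* Condition (b) differs from the usual smoothness conditions. It allows kinks and unbounded derivatives. On the other hand, take a two-letter alphabet and an antiderivative of a Hölder continuous, nowhere differentiable function. This functional is covered by Blanchet et al. (2019) under independence. It violates (b), because its derivative is not of locally bounded variation.

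Theorem 3.7 rules out the usual convergence proof through a variance bound. Convergence still holds.

**Theorem 3.9.** *Let the records form an ergodic source with marginal $P$ and $\min d_P>0$. Let $Q^*$ be the fixed point of $\mathcal T_P$.*

*(i) If $\varepsilon\in(1/2,1)$, then $Q_t\to Q^*$ in probability.*

*(ii) If the rewards take finitely many values and $\sum_n\mathbb E\|\widehat P_{0,n}-P\|<\infty$, then $Q_t\to Q^*$ almost surely for every $\varepsilon\in(0,1)$. The summability condition holds on each $\mathcal M_\kappa$.*

*Proof.* Put $F=h(P,\cdot)$. It has fixed point $Q^*$ and Lipschitz constant at most $\gamma'=1-(1-\gamma)\min d_P<1$. Lemma D.1 shows that

$$
G_T:=\frac1T\max_{u\le T}\Big\|\sum_{t\le u}\big(Z_t(\bar Q_t)-F(\bar Q_t)\big)\Big\|\tag{3}
$$

tends to zero, in probability in case (i) and almost surely in case (ii).

We have $Q_{T+1}=\sum_{t\le T}w_{t,T}Z_t(\bar Q_t)$, where $w_{t,T}=\alpha_t\prod_{u=t+1}^T(1-\alpha_u)$. These weights sum to one and are at most $b/T$. They are nondecreasing in $t$, since $w_{t+1,T}/w_{t,T}=(t+b-1)/t$. Let $E_t=\|\bar Q_t-Q^*\|$, so that $E_t\le\min(H,\|Q_t-Q^*\|)$. Summation by parts gives

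$$
\|Q_{T+1}-Q^*\|\le\gamma'\sum_{t\le T}w_{t,T}E_t+2bG_T.\tag{4}
$$

In case (ii), $\limsup E_t\le\gamma'\limsup E_t$, so $E_t\to0$. In case (i),
$$
\mathbb EE_{T+1}\le\gamma'\sum_{t\le T}w_{t,T}\,\mathbb EE_t+\mathbb E\min(H,2bG_T),
$$
so $\mathbb EE_t\to0$ in the same way. In both cases, (4) completes the proof. □

*Remark 3.10.* The conclusions transfer to any stream whose law is absolutely continuous with respect to such a source. This includes a trajectory started at any state, when the behavior chain is irreducible and uses every action. With finitely many reward values, Lemma A.1 can replace continuity in the proof. KL may then be replaced by any jointly convex divergence, such as an $f$-divergence or an optimal transport cost.

## 4. A Supply Chain Example

We illustrate the results by direct calculation in the inventory model of Liu et al., where demand is uniform on $\{0,\dots,10\}$ and $\delta=1$. Suppose six units are on hand after ordering, and let $V$ indicate that some stock remains. The nominal mean of $V$ is $6/11$. Conditioning on a stock-out costs $\log(11/5)<1$ in KL divergence, so the robust value is $0$.

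If each demand is held for $2^{16}$ calls, Proposition 3.1 puts the mean of the odd-even estimator above $0.52$.

Next, let demands alternate between the lower and upper halves of the uniform law, splitting the atom at 5 equally. Draw them independently, given a uniformly random starting parity. One parity never runs out of stock and has robust value 1. The robust values of the other parity and of the whole batch tend to 0. The odd-even corrections are nonpositive and tend to $-1/2$, so the estimator has mean $-\infty$.

The contiguous estimator has mean exactly $0$ on both streams, and on every ergodic demand stream with the uniform marginal. Its mean absolute error is at most $12/11$. By Theorem 3.6, no estimator that is unbiased on all regenerative sources has a better guarantee.

## 5. Conclusion

Under unknown dependence, a functional can be estimated without bias exactly when it is a difference of bounded convex functions. Robust Bellman operators qualify because divergences are jointly convex. The same convexity makes robust Q-learning converge on a single ergodic stream.

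Two questions remain open. We do not know whether the convergence in Theorem 3.9(i) is always almost sure. We also do not know the best convergence rate on $\mathcal M_\kappa$, where unbiased targets of finite expected cost cannot be guaranteed a finite variance.

## A. Technical Lemmas

Write $\operatorname{osc}u=\sup u-\inf u$.

**Lemma A.1.** *Let $\mathcal X$ be finite and $u$ bounded and convex on $\mathcal P(\mathcal X)$. If $|P'(x)-P(x)|\le\theta P(x)$ for all $x$, then $|u(P')-u(P)|\le\theta\operatorname{osc}u$.*

*Proof.* We may assume $0<\theta<1$. Then $P^\pm=P\pm(P'-P)/\theta$ are probability laws. Apply convexity to $P'=(1-\theta)P+\theta P^+$ and to $P=(P'+\theta P^-)/(1+\theta)$. □

Empirical laws of a source with marginal $P$ are almost surely supported within the support of $P$. If $P_\wedge$ is the smallest positive mass of $P$, it follows that

$$
|u(\widehat P_{i,n})-u(P)|\le\frac{\operatorname{osc}u}{P_\wedge}\,\|\widehat P_{i,n}-P\|.\tag{5}
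$$

**Lemma A.2** (Kakutani, 1951). *Let $\phi_0,\phi_1,\dots$ be invertible measure-preserving maps of a probability space, and let $N_1,N_2,\dots$ be i.i.d. indices with full support. If every set invariant under all the $\phi_n$ has measure zero or one, then*
$$(\omega,N_1,N_2,\dots)\mapsto(\phi_{N_1}\omega,N_2,N_3,\dots)$$
*preserves the product measure and is ergodic.*

## B. Missing Proofs of Theorems 3.5 and 3.6

Here $\Delta_n^f$ means $\Delta_n^f(0)$.

*Proof of Theorem 3.5.* Regenerative sources are ergodic, so (c) implies (a).

**(a) implies (b).** Fix $c\in\mathbb R$. Apply Lemma 3.4 to $(Z-c)^+$ and $(Z-c)^-$, obtaining bounded, nonnegative, concave functions $g_+$ and $g_-$. Every regenerative source with marginal $P$ satisfies
$$
\mathbb E_\mu(Z-c)^+=\mathbb E_\mu(Z-c)^-+f(P)-c.
$$
The two expectations differ by a constant on this class, so taking suprema gives

$$
f-c=g_+-g_-,\qquad (g_++g_-)(P)=\sup_{\mu\text{ regenerative},\ \bar\mu=P}\mathbb E_\mu|Z-c|.\tag{6}
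$$

The first identity proves (b).

**(b) implies (c).** First let $\mathcal X$ be finite. Under any source, both halves of a window have the same law. Hence, for bounded $u$,

$$
\mathbb E\Delta_n^u=\mathbb Eu(\widehat P_{0,n})-\mathbb Eu(\widehat P_{0,n-1}),\qquad n\ge1.\tag{7}
$$

If $u$ is convex, then $\Delta_n^u\le0$, and (7) telescopes to $\sum_n\mathbb E|\Delta_n^u|\le\operatorname{osc}u$. For $f=u-v$ with $u,v$ bounded and convex, we obtain

$$
\mathbb E\frac{|\Delta_N^f|}{p_N}=\sum_n\mathbb E|\Delta_n^f|\le\operatorname{osc}u+\operatorname{osc}v.\tag{8}
$$

For compact $\mathcal X$ and continuous $f$, round each letter measurably to a finite $1/j$-net. The rounded stream is stationary and satisfies (8). As $j\to\infty$, each correction converges to that of the original stream. Fatou's lemma then gives (8) in this case too.

Thus $Z^f$ is integrable, and (7) applied to $f$ yields $\mathbb EZ^f=\lim_n\mathbb Ef(\widehat P_{0,n})$. For an ergodic source with marginal $P$, Birkhoff's theorem gives $\widehat P_{0,n}\to P$ weakly almost surely. Therefore $f(\widehat P_{0,n})\to f(P)$, by (5) in the finite case and by continuity otherwise. Bounded convergence finishes the proof. □

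*Proof of Theorem 3.6.* Take $g_\pm$ from (6) and put $g=g_++g_-$. Nonnegativity gives $|f-c|\le g$. Concavity gives
$$|\Delta_n^f|\le\Delta_n^{g_+}+\Delta_n^{g_-}=\Delta_n^g.$$
So $|Z^f-c|\le Z^g$ on every run. By Theorem 3.5, $\mathbb E_\mu Z^g=g(P)$ for every ergodic source with marginal $P$. Together with (6), this proves the inequality.

Now let $f$ be convex and $c=f(P)$. Then $Z^f\le f(e_{X_1})$, so
$$
\mathbb E_\mu|Z^f-c|=2\,\mathbb E_\mu(Z^f-c)^+\le2\sum_xP(x)(f(e_x)-c)^+.
$$
For the reverse bound, use (6) with $Z=Z^f$. Since $g_+$ is concave and $g_+\ge(f-c)^+$,
$$
g(P)=2g_+(P)\ge2\sum_xP(x)(f(e_x)-c)^+.\qquad\square
$$

## C. Missing Proof of Theorem 3.7

*Proof.* Since $f$ is not affine, there is a mixture $P=\lambda P_0+(1-\lambda)P_1$ with
$$J:=\lambda f(P_0)+(1-\lambda)f(P_1)-f(P)\ne0.$$

For an integer $L\ge2$, define a source $\mu^L$ as follows. Draw a label in $\{0,1\}$ with probabilities $\lambda,1-\lambda$, and emit independent letters from the corresponding law. After each letter, redraw the label with probability $1/L$. This source is regenerative with marginal $P$, and its lag-$k$ autocovariances lie in $[0,e^{-k/L}]$. In both (i) and (ii), $Z$ is therefore unbiased on $\mu^L$ and on i.i.d. sources.

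Let $(\tau',Z')$ be the run of the estimator when the label is never redrawn. Then $\tau'<\infty$ a.s., $Z'$ is integrable, and $\mathbb EZ'=f(P)+J$. Couple this run with the run on $\mu^L$, using the same internal randomness and the same letters until the first redraw. Let $B$ be the event that a redraw precedes letter $\tau'$. Its conditional probability given the primed run is at most $\min(1,\tau'/L)$. As $L\to\infty$, dominated convergence gives
$$
q_L:=\mathbb P(B)\le\mathbb E\min(1,\tau'/L)\to0,\qquad \mathbb E[|Z'|\mathbb 1_B]\to0.
$$
Outside $B$, the two outputs agree. Hence
$$
\mathbb E[Z\mathbb 1_B]=f(P)-\mathbb EZ'+\mathbb E[Z'\mathbb 1_B]\longrightarrow-J.
$$
For each large $L$, we can thus choose $M(L)$ with $\mathbb E[(1-1/M(L))^\tau|Z|\mathbb 1_B]\ge|J|/2$. By Hölder's inequality, for every $\zeta>0$,
$$
\mathbb E_{\mu^L}\big[(1-1/M(L))^\tau|Z|^{1+\zeta}\big]\ge(|J|/2)^{1+\zeta}q_L^{-\zeta}.
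$$
Splice the sources $\mu^{L_j}$ with weights $w_j$ and mean word lengths $M(L_j)$. By (2), the resulting regenerative source satisfies

$$
\mathbb E|Z|^{1+\zeta}\ge(|J|/2)^{1+\zeta}\sum_jw_j\,q_{L_j}^{-\zeta}.\tag{9}
$$

**(i)** Take $w_j\propto j^{-2}$ and $L_j$ so large that $q_{L_j}\le e^{-j}$. Then (9) diverges for every $\zeta>0$.

**(ii)** Take $L_j=2^j$ and $w_j\propto2^{-\kappa j}$, over all sufficiently large $j$. The tail assumption gives
$$q_L\le L^{-1}\sum_{n<L}\mathbb P(\tau'>n)=O(L^{-\kappa}),$$
so (9) diverges for $\zeta=1$. It remains to check that the splice is in $\mathcal M_\kappa$. Given the types and lengths of its words, every letter has law $P$ and different words are independent. Its lag-$k$ autocovariances therefore lie between $0$ and $\sum_jw_je^{-k/2^j}=O(k^{-\kappa})$.

**(iii)** On $\mathcal M_\kappa$, summing covariances gives $\mathbb E\|\widehat P_{0,n}-\bar\mu\|^2=O(2^{-\kappa n})$. By (5), $\mathbb E(\Delta_n^f)^2=O(2^{-\kappa n})$. Hence $\sum_n\mathbb E(\Delta_n^f)^2/p_n$ is finite when $1-\varepsilon>2^{-\kappa}$. Otherwise $\mathbb P(2^N>n)=O(n^{-\kappa})$, and (ii) applies. □

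## D. Missing Step in the Proof of Theorem 3.9

**Lemma D.1.** *The quantity $G_T$ in (3) tends to zero, in probability under the assumptions of Theorem 3.9(i) and almost surely under those of Theorem 3.9(ii).*

*Proof.* Define
$$
\xi_n(i)=\sup_{Q\in\mathcal B}\|h(\widehat P_{i,n},Q)-F(Q)\|,\qquad\eta_n=\mathbb E\xi_n(0).
$$
Birkhoff's theorem and Lemma 2.3 give $\eta_n\to0$.

Extend the stream to a two-sided stationary sequence, and let $\phi_n$ be the shift by $2^n$. Since $\phi_0$ is ergodic, Lemma A.2 applies. The stream seen from $S_t$, together with $(N_t,N_{t+1},\dots)$, is therefore stationary and ergodic in $t$.

**Step 1: the iterates move slowly.** Let $\Lambda_T=\sum_{t\le T}\|\bar Q_{t+1}-\bar Q_t\|$ and $z_t=\|Z_t(\bar Q_t)\|\le2H/p_{N_t}$. The update rule gives
$$
\|Q_{t+1}-Q_t\|\le\alpha_t\|Q_t\|+\alpha_tz_t,\qquad \alpha_t\|Q_t\|\le\|Q_t\|-\|Q_{t+1}\|+\alpha_tz_t.
$$
Clipping is nonexpansive and $Q_1=0$, so summing yields $\Lambda_T\le4Hb\sum_{t\le T}1/(t\,p_{N_t})$.

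Let $\sigma=-\log_2(1-\varepsilon)$ and choose $c>1/\sigma$. In case (i) we have $\sigma>1$, and we also require $c<1$. Put $K(t)=\lceil c\log_2t\rceil$. Then $\mathbb P(N_t>K(t))\le t^{-c\sigma}$ is summable, so almost surely $N_t\le K(t)$ eventually. Also,
$$\mathbb E\big[\mathbb 1\{N_t\le K(t)\}/p_{N_t}\big]=K(t)+1,$$
so $\sum_tt^{-1-\zeta}/p_{N_t}<\infty$ almost surely for each $\zeta>0$. Consequently, almost surely,

$$
\max_{t\le T}N_t\le K(T)\ \text{ for large }T,\qquad\Lambda_T=O(T^\zeta)\ \text{ for every }\zeta>0.\tag{10}
$$

**Step 2: low levels.** Fix $m$. Let $Z_t^m(Q)$ be $Z_t(Q)$ with the correction deleted when $N_t>m$, and put
$$W_t(Q)=Z_t^m(Q)-\mathbb Eh(\widehat P_{0,m},Q).$$
By (7), $W_t(Q)$ has mean zero for fixed $Q$. It is bounded by a constant $C_m$ and is $C_m$-Lipschitz on $\mathcal B$. Set
$$
U_\ell(t)=\sup_{Q\in\mathcal B}\Big\|\frac1\ell\sum_{j=0}^{\ell-1}W_{t+j}(Q)\Big\|.
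$$
The ergodic theorem on finite nets of $\mathcal B$ shows that $\mathbb EU_\ell(1)\to0$ as $\ell\to\infty$.

For $u\le T$, replace each term of $\sum_{t\le u}W_t(\bar Q_t)$ by $\ell^{-1}\sum_{j<\ell}W_{t+j}(\bar Q_{t+j})$. This changes the sum by at most $2\ell C_m$. Replacing $\bar Q_{t+j}$ by $\bar Q_t$ changes it by at most a further $\ell C_m\Lambda_{T+\ell}$. Thus
$$
\max_{u\le T}\Big\|\sum_{t\le u}W_t(\bar Q_t)\Big\|\le\sum_{t\le T}U_\ell(t)+\ell C_m(2+\Lambda_{T+\ell}).
$$
Divide by $T$, use the ergodic theorem and (10), and then let $\ell\to\infty$. The left side is $o(T)$ almost surely. Therefore

$$
G_T\le A_m(T)+\eta_m+o(1)\ \text{ a.s.},\qquad A_m(T):=\frac1T\sum_{t\le T}\frac{\|\Delta_{N_t}(S_t,\bar Q_t)\|}{p_{N_t}}\mathbb 1\{N_t>m\}.\tag{11}
$$

**Step 3: high levels in case (ii).** Uniformly in $Q\in\mathcal B$,
$$
\|\Delta_n(i,Q)\|\le\xi_n(i)+\tfrac12\xi_{n-1}(i)+\tfrac12\xi_{n-1}(i+2^{n-1}).
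$$
By (5) and the hypothesis, $\sum_n\eta_n<\infty$. The ergodic theorem gives $\limsup_TA_m(T)\le2\sum_{n\ge m}\eta_n$ almost surely. Letting $m\to\infty$ in (11) proves this case.

**Step 4: high levels in case (i).** Now $\sum_n\eta_n$ may diverge, so we use the sign of the corrections. Fix one coordinate $(s,a)$. In this step, $\Delta_n(i,Q)$ and $h_n(i,Q):=h(\widehat P_{i,n},Q)$ refer to that coordinate. Take $T$ large enough that $K=K(T)>m$, and put
$$
Y_t=\frac{|\Delta_{N_t}(S_t,\bar Q_t)|}{p_{N_t}}\mathbb 1\{m<N_t\le K\},\qquad y_t=\sum_{n=m+1}^K|\Delta_n(S_t,\bar Q_t)|.
$$
Then $y_t$ is the conditional mean of $Y_t$ given the entire stream and $N_1,\dots,N_{t-1}$.

Let $I=S_{T+1}$, and set $\widetilde Q_i=\bar Q_t$ for $S_t\le i<S_{t+1}$. All corrections are nonpositive by Lemma 2.3. We may therefore enlarge the sum over the positions $S_t$ to a sum over all $0\le i<I$, and then telescope in $n$:

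$$
\begin{aligned}
\sum_{t\le T}y_t&\le-\sum_{i<I}\sum_{n=m+1}^K\Delta_n(i,\widetilde Q_i)\\
&=\sum_{i<I}\big[h_m(i,\widetilde Q_i)-h_K(i,\widetilde Q_i)\big]+\frac12\sum_{n=m}^{K-1}\sum_{i<I}\big[h_n(i+2^n,\widetilde Q_i)-h_n(i,\widetilde Q_i)\big].
\end{aligned}
$$

In the last inner sum, pair $h_n(i+2^n,\widetilde Q_i)$ with $-h_n(i+2^n,\widetilde Q_{i+2^n})$ whenever $i+2^n<I$. Since $h_n$ is 1-Lipschitz in $Q$, these pairs contribute at most $2^n\Lambda_T$. At most $2^n$ positive terms remain, each at most $H$. Hence
$$
\sum_{t\le T}y_t\le\sum_{i<I}\big(\xi_m(i)+\xi_K(i)\big)+2^K(H+\Lambda_T).
$$
The last term is $o(T)$ almost surely, by (10) and because $2^K\le2T^c$ with $c<1$.

Choose an integer $D>\mathbb E2^N$. Almost surely, $I\le DT$ for large $T$. Markov's inequality and $\eta_K\to0$ now give, for every $\lambda>0$,
$$
\limsup_T\ \mathbb P\Big(\sum_{t\le T}y_t>2\lambda T\Big)\le\frac{D\eta_m}{\lambda}.
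$$
By conditioning, $\sum_{t\le T}Y_t\mathbb 1\{y_1+\dots+y_t\le2\lambda T\}$ has mean at most $2\lambda T$. A second use of Markov's inequality yields
$$
\limsup_T\ \mathbb P\Big(\sum_{t\le T}Y_t>\sqrt\lambda\,T\Big)\le\frac{D\eta_m}{\lambda}+2\sqrt\lambda.
$$
Summing over the coordinates and using (10) and (11), we obtain
$$
\limsup_T\ \mathbb P\big(G_T>|\mathcal S||\mathcal A|\sqrt\lambda+\eta_m+\lambda\big)\le|\mathcal S||\mathcal A|\Big(\frac{D\eta_m}{\lambda}+2\sqrt\lambda\Big).
$$
Taking $\lambda$ small and then $m$ large proves that $G_T\to0$ in probability. □

## E. Missing Proof of Proposition 3.1

*Proof.* Put $L=2^\ell$, and consider a batch of size $M=2^{n+1}$ with odd-even correction $\Delta$. Let $K_x$ be the number of occurrences of $x$ in the batch.

A complete block of repetitions contributes equally to the odd and even counts. Only the first and last blocks can be incomplete, and $M$ is even. So the odd and even count vectors agree unless $X_1\ne X_M$, in which case their difference is either zero or $e_{X_1}-e_{X_M}$. Lemma A.1 gives
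$$
|\Delta|\le\mathbb 1\{X_1\ne X_M\}\big(1/K_{X_1}+1/K_{X_M}\big).
$$
By time reversal, the two terms have equal expectations.

If $X_1\ne X_M$, the first block ends inside the batch. Then $K_{X_1}$ is at least the remaining length of that block, which is uniform on $\{1,\dots,L\}$. Hence $\mathbb E|\Delta|\le2(1+\ell)/L$. We use this bound for the fewer than $2\ell$ levels with $M<L^2$.

For $M\ge L^2$, the batch contains $M/L-1$ complete blocks after the first. Given $X_1=x$, the count $K_x$ dominates $1+\mathrm{Bin}(M/L-1,p(x))$, whose reciprocal has mean at most $L/(Mp(x))$. Hence $\mathbb E|\Delta|\le2|\mathcal S|L/M$.

Summing over all levels gives
$$
\mathbb E|\widehat T-V(X_1)|\le\frac{4\ell(1+\ell)}{L}+\frac{4|\mathcal S|}{L},
$$
which proves the claim. □
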